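# A Short Proof of the Possibilistic Bernstein–von Mises Theorem for Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Bernstein–von Mises theorem of Hieu, Houssineau, Chada and Delande. The parameter set is compact and convex, the MLE is consistent, and the prior is continuous and positive at the true parameter. The model is continuous, identifiable and locally regular, with non-singular information. Under these conditions the posterior possibility function is approximated by a Gaussian one, uniformly over the parameter set and in probability. The Gaussian must be renormalised if the true parameter lies on the boundary. We also give short proofs of the accompanying law of large numbers and central limit theorem. The latter requires a mode, and is uniform exactly when the curvature there is non-zero.

## 1. Overview & Contributions

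**Possibilistic inference:** When an unknown parameter is described by a possibility function, Bayes' rule is normalised by a supremum. Hieu et al. [1], building on [2], show that the resulting posterior is asymptotically Gaussian. We take this Bernstein–von Mises (BvM) theorem as their main result, and also treat their law of large numbers (LLN) and central limit theorem (CLT).

**Earlier work:** Gaussian approximation of a likelihood by Taylor expansion is classical [3, 4]. The usual route to a global approximation treats three regions:

- a neighbourhood of radius of order $n^{-1/2}$, where the log-likelihood is nearly quadratic;
- an intermediate region, where a tail bound is needed;
- the distant parameters, which are excluded by a separation hypothesis, by Wald's integrability argument [5], or by tests [6, Ch. 10].

Martin and Williams [7] prove a BvM theorem for a different possibilistic object, the contour of an inferential model, assuming a square-integrable Lipschitz bound on the log-density.

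**Contributions:** The BvM proof given here uses one Taylor expansion and two elementary observations.

1. An error in an exponent that is small relative to that exponent is uniformly small after exponentiation. This merges the first two regions.
2. If a distant parameter remained competitive, a fixed number of further observations could move the MLE away from the truth. Consistency therefore disposes of the third region.

The proof needs no tests, global envelope, Kullback–Leibler divergence, score equation or rate of convergence for the MLE. Boundary points require no separate argument.

**Attribution and scope:** The conclusion of the second observation is Wald's [5], who derives it from integrability assumptions. A criterion for consistency itself is given in [8]. I know of no earlier derivation of Wald's conclusion from consistency, although the device resembles the finite-energy arguments of percolation theory [9].

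I have worked from the statements in the poster version of [1] and the opening sections of [2], without access to the proofs in their appendices. The comparison above is therefore with the classical route. The corollary of [1] on possibilistic likelihoods is not treated. All proofs are in the Appendix, and none relies on a result from the cited works.

## 2. Possibility Functions & Notations

**Definition (Possibility Function):** A possibility function is a map $f$ into $[0,1]$ with supremum $1$. Its outer probability measure (OPM) gives a set $A$ the credibility $\sup_A f$. If $\boldsymbol x_1,\dots,\boldsymbol x_n$ are uncertain variables independently described by $f$, then $T(\boldsymbol x_1,\dots,\boldsymbol x_n)$ is described by

$$t\mapsto\sup\Big\{\prod_{i=1}^n f(x_i):T(x_1,\dots,x_n)=t\Big\}.\tag{1}$$

| Notation | Formula |
|---|---|
| Expected value | $\mathbb E^*[\boldsymbol x]=\{x:f(x)=1\}$ |
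| Information at a unique mode $\mu\in\mathbb R$ | $\bar{\mathcal I}(\boldsymbol x)=-(\log f)''(\mu)$ |
| Gaussian possibility function | $\overline{\mathrm N}(\theta;\mu,\Lambda)=\exp\big(-\frac12(\theta-\mu)^\top\Lambda(\theta-\mu)\big)$ |

*Table 1. The Gaussian is parametrised by its precision $\Lambda$. Below, $H$ denotes the Hessian in $\theta$.*

## 3. Inference with OPMs

Let $\{p(\cdot|\theta):\theta\in\Theta\}$ be probability densities on a common sample space, and let $x_1,x_2,\dots$ be i.i.d. from $p(\cdot|\theta^*)$. All probabilities, including the symbols $o_p$ and $O_p$, refer to this law. Write

$$L_n(\theta)=\prod_{i=1}^n p(x_i|\theta),\qquad \ell_n=\log L_n,$$

and let $\hat\theta_n$ be a measurable maximiser of $L_n$. A prior possibility function $f_{\boldsymbol\theta}$ gives the posterior

$$f_{\boldsymbol\theta}(\theta|x_{1:n})=\frac{f_{\boldsymbol\theta}(\theta)L_n(\theta)}{\sup_\Theta f_{\boldsymbol\theta}L_n}.$$

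The Gaussian approximation proposed in [1] is

$$G_n(\theta)=\overline{\mathrm N}\Big(\theta;\theta^*+\frac{\Delta_n}{\sqrt n},\mathcal J_n\Big),\qquad \mathcal J_n=-H\ell_n(\hat\theta_n),\qquad \Delta_n=\sqrt n\,\mathcal J_n^{-1}\nabla\ell_n(\theta^*).$$

**Definition (Regular Model):** The poster statement uses these derivatives without listing conditions on the model. We make the following ones explicit.

- **R1.** For every $x$, the map $p(x|\cdot)$ is continuous on $\Theta$. No $\theta\ne\theta^*$ gives the same distribution as $\theta^*$.
- **R2.** On a fixed ball around $\theta^*$, every $\log p(x|\cdot)$ is finite and $C^2$ (after extension, if the ball leaves $\Theta$). In particular $p(x|\theta^*)>0$ for all $x$. Moreover, $\nabla\ell_n(\theta^*)=O_p(\sqrt n)$.
- **R3.** There is a positive definite matrix $\mathcal I$ such that, whenever $\delta_n\to0$,
$$\sup_{\theta\in\Theta,\ \|\theta-\theta^*\|\le\delta_n}\big\|n^{-1}H\ell_n(\theta)+\mathcal I\big\|=o_p(1).$$

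⟶ The stochastic parts follow from the textbook assumptions. A centred score with finite variance gives the bound in R2, by Chebyshev's inequality. If $\mathcal I=-\mathbb E[H\log p(x_1|\theta^*)]$ exists and is positive definite, the weak law gives R3 at the point $\theta^*$. This extends to shrinking balls in either of two cases:

- the Hessian has an integrable bound near $\theta^*$, by dominated convergence and Markov's inequality;
- the third derivatives of $\ell_n$ are uniformly $O_p(n)$ near $\theta^*$, by the mean value theorem.

## 4. Asymptotic Behavior of the Possibilistic Posterior

**Theorem 1 (Bernstein–von Mises):** Consider a regular model, and suppose that:

1. $\Theta\subset\mathbb R^d$ is compact and convex.
2. $\theta^*\in\Theta$, and $\hat\theta_n\to\theta^*$ in probability.
3. $f_{\boldsymbol\theta}$ is continuous and positive at $\theta^*$.

Then $\mathcal J_n$ is positive definite with probability tending to one, and

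$$\sup_{\theta\in\Theta}\Big|f_{\boldsymbol\theta}(\theta|x_{1:n})-\frac{G_n(\theta)}{\sup_\Theta G_n}\Big|=o_p(1).\tag{2}$$

If $\theta^*$ is interior to $\Theta$, then

$$\sup_{\theta\in\Theta}\big|f_{\boldsymbol\theta}(\theta|x_{1:n})-G_n(\theta)\big|=o_p(1).\tag{3}$$

⟶ This gives a precise meaning to the sign "$\approx$" in [1]. Since the bound is uniform, it also applies to the credibilities of all subsets of $\Theta$ simultaneously.

**Example (Why Qualifications Are Needed):** Each model below has a flat prior and satisfies conditions 1–3, but violates (3).

- *Identifiability.* Take $\mathrm N(\theta^2,1)$ on $[-2,2]$, with $\theta^*=1$ and the non-negative MLE. The posterior has a second peak of height one at $-\hat\theta_n$. Identifiability is automatic if the MLE is consistent under every parameter value.
- *Non-singular information.* Take $\mathrm N(\theta^3,1)$ on $[-1,1]$, with $\theta^*=0$. Then $\Delta_n=0$ and $G_n(0)=1$. When $|\bar x_n|\le1$, the posterior at $0$ is $e^{-n\bar x_n^2/2}$, and $n\bar x_n^2\sim\chi_1^2$.
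- *Boundary.* Take $\mathrm N(\theta,1)$ on $[0,1]$, with $\theta^*=0$. When $\bar x_n<0$, the posterior at $0$ is $1$, whereas $G_n(0)=e^{-n\bar x_n^2/2}$. Here the renormalisation in (2) is necessary.

## 5. Law of Large Numbers

**Theorem 2 (Law of Large Numbers):** Let $\boldsymbol x,\boldsymbol x_1,\boldsymbol x_2,\dots$ be independently described by a possibility function $f$ on $\mathbb R^d$. Suppose that:

1. $f$ is continuous.
2. $f$ is differentiable at each point of $\mathbb E^*[\boldsymbol x]$.
3. $f(x)\to0$ as $\|x\|\to\infty$.

Then, for $\boldsymbol s_n=\frac1n\sum_{i=1}^n\boldsymbol x_i$ and every $t\in\mathbb R^d$,

$$f_{\boldsymbol s_n}(t)\to\mathbf 1_{\mathrm{Conv}(\mathbb E^*[\boldsymbol x])}(t).$$

⟶ Condition 2 weakens the local $C^2$ assumption of [1]. Related laws for fuzzy intervals on the line appear in [10]. Our proof rounds convex weights to integers, a standard device associated with the Shapley–Folkman lemma [11].

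## 6. Central Limit Theorem

**Theorem 3 (Central Limit Theorem):** Let $\boldsymbol x,\boldsymbol x_1,\boldsymbol x_2,\dots$ be independently described by a possibility function $f$ on $\mathbb R$. Suppose that:

1. $f$ is strictly log-concave and attains its supremum.
2. $f$ is twice differentiable.

Then $\mathbb E^*[\boldsymbol x]$ is a single point $\mu$. For $\boldsymbol t_n=n^{-1/2}\sum_{i=1}^n(\boldsymbol x_i-\mu)$, we have

$$f_{\boldsymbol t_n}\to\overline{\mathrm N}\big(0,\bar{\mathcal I}(\boldsymbol x)\big)$$

uniformly on bounded sets. The convergence is uniform on $\mathbb R$ if and only if $\bar{\mathcal I}(\boldsymbol x)>0$.

⟶ The two provisos absent from the poster statement are necessary. The function $\exp(-e^{-x})$ has no mode, and $\exp(-x^4)$ has zero information. The proof starts from a known identity for sums of log-concave fuzzy numbers [12]. Analogous limit theorems are known in min-plus algebra [13].

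## Appendix: Proofs

### A.1 Two Lemmas

**Lemma 1 (Exponents):** If $u\ge0$, $0\le\varepsilon\le\frac12$ and $|v-u|\le\varepsilon(1+u)$, then $|e^{-v}-e^{-u}|\le2\varepsilon$.

*Proof.* Put $y=1+u$. Both $u$ and $v$ are at least $y/2-1$. By the mean value theorem, the difference is at most $\varepsilon ye^{1-y/2}\le2\varepsilon$. ∎

**Lemma 2 (Distant Parameters):** In the setting of Theorem 1, let $R_n=L_n/L_n(\hat\theta_n)$. For each $\delta>0$,

$$\sup_{\theta\in\Theta,\ \|\theta-\theta^*\|\ge\delta}R_n(\theta)=o_p(1).$$

*Proof.* By compactness, it suffices to find a neighbourhood $U$ of each $\theta_0\ne\theta^*$ with $\sup_UR_n=o_p(1)$.

The two densities are distinct and $p(\cdot|\theta^*)>0$, so $p(x|\theta_0)>p(x|\theta^*)$ with positive probability. Let $U,V$ be the open balls in $\Theta$ of radius $1/j$ around $\theta_0,\theta^*$, and let $r=1+1/j$. By continuity, each such $x$ belongs to

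$$A=\Big\{x:\inf_Up(x|\cdot)>r\sup_Vp(x|\cdot)\Big\}$$

once $j$ is large. We can therefore fix $j$ so that $A$ has probability $c>0$.

Fix $k\ge1$. If $\sup_UR_n\ge r^{-k}$ and $x_{n+1},\dots,x_{n+k}\in A$, then

$$\sup_UL_{n+k}\ \ge\ r^{-k}L_n(\hat\theta_n)\prod_{i=n+1}^{n+k}\inf_Up(x_i|\cdot)\ >\ L_n(\hat\theta_n)\prod_{i=n+1}^{n+k}\sup_Vp(x_i|\cdot)\ \ge\ \sup_VL_{n+k},$$

so $\hat\theta_{n+k}\notin V$. Independence and consistency now give

$$c^k\,\mathbb P\Big(\sup_UR_n\ge r^{-k}\Big)\le\mathbb P\big(\hat\theta_{n+k}\notin V\big)\xrightarrow[n\to\infty]{}0.$$

Since $r>1$ and $k$ is arbitrary, the claim follows. ∎

### A.2 Proof of Theorem 1

Write $f=f_{\boldsymbol\theta}$. Each random supremum below concerns a continuous function of the pair $(\theta,f(\theta))$, so it reduces to a countable supremum and is measurable.

Lemma 2 remains true with $\delta$ replaced by a sequence $\delta_n\to0$ that decreases slowly enough. Take one with $\sqrt n\,\delta_n\to\infty$, and put $B_n=\{\theta\in\Theta:\|\theta-\theta^*\|<\delta_n\}$.

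Since $R_n(\hat\theta_n)=1$, we have $\hat\theta_n\in B_n$ with probability tending to one. Hence $\mathcal J_n/n\to\mathcal I$ in probability, by R3. We may thus work on the event that $\hat\theta_n\in B_n$ and $\mathcal J_n$ is positive definite. Set

$$|h|_n^2=h^\top\mathcal J_nh,\qquad m_n=\mathcal J_n^{-1}\nabla\ell_n(\theta^*),\qquad u_n(\theta)=\tfrac12|\theta-\theta^*-m_n|_n^2 .$$

Then $G_n=e^{-u_n}$, and R2 gives $|m_n|_n=O_p(1)$. The posterior equals $g_n/\sup_\Theta g_n$, where

$$g_n(\theta)=\frac{f(\theta)L_n(\theta)}{f(\theta^*)L_n(\theta^*)}\,e^{-|m_n|_n^2/2}.$$

**Inside $B_n$:** Let $\theta=\theta^*+h$ lie in the convex set $B_n$. Uniformly on $B_n$, we have $H\ell_n=-\mathcal J_n+o_p(n)$ and $\log f=\log f(\theta^*)+o(1)$. Taylor's formula at $\theta^*$ therefore gives, uniformly,

$$-\log g_n(\theta)=\tfrac12|m_n|_n^2-m_n^\top\mathcal J_nh+\tfrac12|h|_n^2+o_p(1)\big(1+|h|_n^2\big).$$

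The first three terms add up to $u_n(\theta)$. The last is $o_p(1)(1+u_n(\theta))$, because $|h|_n^2\le4u_n(\theta)+2|m_n|_n^2$. Lemma 1 yields $\sup_{B_n}|g_n-G_n|=o_p(1)$.

**Outside $B_n$:** Both functions are uniformly $o_p(1)$. For $G_n$, this follows from $\sqrt n\,\delta_n\to\infty$, $\mathcal J_n/n\to\mathcal I$ and $|m_n|_n=O_p(1)$. For $g_n$, the bound $f\le1$ gives

$$g_n(\theta)\le R_n(\theta)\,\frac{g_n(\hat\theta_n)}{f(\hat\theta_n)}.$$

The first factor is uniformly $o_p(1)$ by the choice of $\delta_n$. The second is $O_p(1)$, since $g_n(\hat\theta_n)\le1+o_p(1)$ by the previous step and $f(\hat\theta_n)\to f(\theta^*)>0$ in probability.

**Normalisation:** With $\|\cdot\|_\infty$ the supremum norm on $\Theta$, we have shown that $\|g_n-G_n\|_\infty=o_p(1)$. Also $\|G_n\|_\infty\ge G_n(\theta^*)=e^{-|m_n|_n^2/2}$. By the triangle inequality,

$$\Big\|\frac{g_n}{\|g_n\|_\infty}-\frac{G_n}{\|G_n\|_\infty}\Big\|_\infty\le\frac{2\|g_n-G_n\|_\infty}{\|G_n\|_\infty}=o_p(1),$$

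which is (2). If $\theta^*$ is interior, then $\theta^*+m_n\in\Theta$ with probability tending to one. On that event $\|G_n\|_\infty=1$, which gives (3). ∎

### A.3 Proof of Theorem 2

The set of modes is non-empty and compact, and so is its convex hull $C$.

**Inside $C$:** Write $t=\sum_j\lambda_j\mu_j$ as a finite convex combination of modes. Choose integers $n_j\ge0$ with sum $n$ and $n_j=n\lambda_j+O(1)$. Then

$$h_n=t-\frac1n\sum_jn_j\mu_j=O(1/n).$$

The points $\mu_j+h_n$, each repeated $n_j$ times, have mean $t$. Since $\nabla f(\mu_j)=0$, formula (1) gives

$$f_{\boldsymbol s_n}(t)\ge\prod_jf(\mu_j+h_n)^{n_j}\ge\big(1-o(1/n)\big)^n\to1.$$

**Outside $C$:** Let $\rho(x)=\operatorname{dist}(x,C)$, suppose that $\rho(t)>0$, and fix $a\in(0,1)$. The compact set $\{f\ge a,\ \rho\ge\rho(t)/2\}$ contains no mode, so $\rho/(-\log f)$ is bounded on it by some $b\geq 0$. Thus

$$\rho(x)\le\tfrac12\rho(t)-b\log f(x)\qquad\text{whenever }f(x)\ge a.$$

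If $f_{\boldsymbol s_n}(t)>a$, some $x_1,\dots,x_n$ with mean $t$ satisfy $\prod_if(x_i)>a$, and in particular each $f(x_i)>a$. Convexity of $\rho$ gives

$$\rho(t)\le\frac1n\sum_{i=1}^n\rho(x_i)\le\tfrac12\rho(t)+\frac bn\log\frac1a.$$

This fails for large $n$. Hence $\limsup_nf_{\boldsymbol s_n}(t)\le a$ for every $a\in(0,1)$. ∎

### A.4 Proof of Theorem 3

Strict log-concavity makes the mode $\mu$ unique. Put $\tau=\bar{\mathcal I}(\boldsymbol x)$ and $\varphi(h)=-\log f(\mu+h)$, so that $\varphi(h)=\frac12\tau h^2+o(h^2)$. By Jensen's inequality, equal summands attain the supremum in (1). Therefore

$$f_{\boldsymbol t_n}(t)=\exp\big(-n\varphi(t/\sqrt n)\big),$$

and uniform convergence on bounded sets follows.

Suppose that $\tau>0$. Given $0<\varepsilon\le\frac12$, choose $\delta>0$ such that $|\varphi(h)-\frac12\tau h^2|\le\frac12\varepsilon\tau h^2$ for $|h|\le\delta$. For $|t|\le\delta\sqrt n$, Lemma 1 gives

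$$\big|f_{\boldsymbol t_n}(t)-e^{-\tau t^2/2}\big|\le2\varepsilon.$$

Both functions decrease away from $0$, so for $|t|>\delta\sqrt n$ both are at most $e^{-n\tau\delta^2/4}$. The convergence is therefore uniform.

If $\tau=0$, the limit is the constant $1$. A convex function with a unique minimiser tends to infinity in both directions, so each $f_{\boldsymbol t_n}$ vanishes at infinity. The convergence is then not uniform. ∎

## References

1. N. M. Hieu, J. Houssineau, N. K. Chada and E. Delande. Decoupling epistemic and aleatoric uncertainties with possibility theory. *AISTATS*, PMLR 258:2899–2907, 2025.
2. J. Houssineau, N. K. Chada and E. Delande. Elements of asymptotic theory with outer probability measures. arXiv:1908.04331.
3. A. M. Walker. On the asymptotic behaviour of posterior distributions. *J. R. Stat. Soc. B* 31, 1969.
4. D. A. S. Fraser and P. McDunnough. Further remarks on asymptotic normality of likelihood and conditional analyses. *Canad. J. Statist.* 12, 1984.
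5. A. Wald. Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 1949.
6. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
7. R. Martin and J. P. Williams. Asymptotic efficiency of inferential models and a possibilistic Bernstein–von Mises theorem. arXiv:2412.15243.
8. R. Cavazos-Cadena and G. González-Farías. A basic result on the consistency of maximum likelihood estimators. CIMAT technical report I-07-08, 2007.
9. C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *J. Stat. Phys.* 26, 1981.
10. A. Bzowski and M. K. Urbański. Convergence, strong law of large numbers, and measurement theory in the language of fuzzy variables. arXiv:0903.0959.
11. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.
12. R. Fullér and T. Keresztfalvi. t-Norm-based addition of fuzzy intervals. *Fuzzy Sets and Systems* 51, 1992.
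13. M. Akian, J.-P. Quadrat and M. Viot. Bellman processes. *Lecture Notes in Control and Information Sciences* 199, Springer, 1994.
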